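# Approximating Numerical Taxonomy beyond Trees

Claude

*Autonomous unpublished manuscript*

## (Fitting Distances by Split Networks)

**Abstract**

We study the fitting of an $n\times n$ distance matrix $D$ by a split network, the usual replacement for a tree when the data carry conflicting signals. Let $\varepsilon$ be the $L_\infty$ distance from $D$ to the nearest *circular* metric, the kind of metric produced by Neighbor-Net. First, we give a polynomial-time algorithm that finds a circular metric $K$ with $\|K-D\|_\infty\le 25\varepsilon$. Second, we prove that no ratio below $\frac97$ is achievable unless $\mathcal P=\mathcal{NP}$. Third, we turn to the larger class of *weakly compatible* metrics, which underlies split decomposition. Here it is $\mathcal{NP}$-hard to approximate the best fit within $n^{1-\eta}$, for every fixed $\eta>0$ and every norm $L_k$, $k=1,2,\dots,\infty$. To our knowledge, these are the first constant-factor guarantee and the first inapproximability results for fitting split networks.

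## 1 Introduction

Each edge of an evolutionary tree divides the species into two groups. Such a division is called a *split*, and the distance between two species is the total weight of the splits that separate them. In a tree, no two splits conflict. Real histories include hybridization, recombination and gene transfer, all of which produce conflicting splits. A tree fitted to such data discards the conflict, which is often what the biologist wants to see.

The standard remedy is to fit a *split network*, a weighted family of splits in which some conflict is allowed. Two methods are in wide use: split decomposition [3] and Neighbor-Net [5]. Both are correct on data that fit their model exactly. For noisy data, we ask the question that Agarwala, Bafna, Farach, Narayanan, Paterson and Thorup [1] asked about trees: can one efficiently find a fit that is provably close to the best?

**The Network Taxonomy Problem**

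**Input:** A distance matrix $D$ on a set $X$ of $n$ species.

**Output:** A weighted family of splits, from a prescribed class, whose metric $K$ minimizes $\|K-D\|_k$.

There are three classical choices for the class, each containing the one before.

- *Compatible* families are those of trees [7].
- *Circular* families consist of arcs of some circular order of the species. The order is not given. This is the model of Neighbor-Net.
- *Weakly compatible* families never support all three resolutions of a quartet. This is the model of split decomposition.

Circular metrics are the metrics that satisfy Kalmanson's inequalities [8, 10]. Equivalently, they are the distances in a planar graph with all species on the outer face (see [12] for the construction).

**History** For trees under $L_\infty$, the paper [1] gave a 3-approximation and showed that ratios below $\frac98$ are $\mathcal{NP}$-hard. A constant ratio under $L_1$ was obtained in [11].

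Bandelt and Dress [3] introduced weakly compatible metrics in 1992 and showed how to recognize them. Circular metrics can also be recognized in polynomial time [8, 10], and Neighbor-Net reconstructs them from exact data [6]. The analyses of Levy and Pachter [16] and of Roch and Wang [17] allow noise, provided that it is small compared with the weights of the splits. We know of no earlier constant-factor guarantee, for either class of networks, that holds for arbitrary input.

The closest approximation result is the factor 16 of Chepoi and Seston [9] for *seriation*, in which a matrix is fitted by one that is monotone away from the diagonal in some order. Circular metrics give rise to such matrices, but the converse fails. A good seriation is therefore not itself a network.

**Our Results** We give a 25-approximation for circular metrics under $L_\infty$, with no assumption on $D$. We also show that ratios below $\frac97$ are $\mathcal{NP}$-hard. For weakly compatible metrics, we show that even the ratio $n^{1-\eta}$ is $\mathcal{NP}$-hard, under each $L_k$. The hardness persists if the family is required to have no three pairwise conflicting splits. Thus, under $L_\infty$, constant-factor fitting extends from trees to circular networks and fails for the next class.

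The algorithm starts, as in [1], by rooting the data at one species. Its main ingredient is a transfer lemma. If $D$ is close to a circular metric in an unknown order, then *every* order in which the rooted data are nearly monotone supports a circular metric close to $D$. This is a stable form of a theorem of Kendall [14] on exact data. It allows us to choose the order by monotonicity alone and leave the weights to a linear program.

Section 2 fixes notation. Section 3 contains the algorithm, and Section 4 examines its analysis. Section 5 proves the lower bound for circular metrics. Section 6 treats weakly compatible metrics, under all the norms.

## 2 Preliminaries

A *distance matrix* is a symmetric nonnegative matrix with zero diagonal. Inputs have rational entries, and we allow distinct species to be at distance zero. We write $\|M\|_k=(\sum_{i<j}|M[i,j]|^k)^{1/k}$ and $\|M\|_\infty=\max_{i<j}|M[i,j]|$.

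**Definition 2.1** *A* split *is a partition of $X$ into nonempty sets $A$ and $X\setminus A$; we name it by either side. Put $\delta_A[x,y]=1$ if exactly one of $x,y$ is in $A$, and $\delta_A[x,y]=0$ otherwise. A* split metric *is a sum $K=\sum_A w_A\delta_A$ with weights $w_A>0$, taken over a family of splits called its* support.

A split *separates* $P$ from $Q$ if $P$ lies in one side and $Q$ in the other. Two splits *cross* if each side of one meets each side of the other.

**Definition 2.2** *A family of splits, and any split metric with that support, is*

- circular *if there is a circular order of $X$ in which every split is an arc;*
- weakly compatible *if there are no four species on which it induces all three partitions into two pairs;*
- 2-compatible *if no three of its splits cross pairwise.*

Circular families and 2-compatible families are weakly compatible. Restricting a weakly compatible metric to a subset of $X$ leaves it weakly compatible.

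**Lemma 2.3** *For any split $A$ and any species $p,q,r,s$, not necessarily distinct,*

$$\delta_A[p,r]+\delta_A[q,s]-\delta_A[p,q]-\delta_A[r,s]$$

*equals $2$ if $A$ separates $\{p,q\}$ from $\{r,s\}$, equals $-2$ if $A$ separates $\{p,r\}$ from $\{q,s\}$, and equals $0$ otherwise. Hence, if a split metric $K$ has $K[p,r]+K[q,s]>K[p,q]+K[r,s]$, then some split in its support separates $\{p,q\}$ from $\{r,s\}$.*

**Proof:** If $\chi$ is the indicator function of $A$, the expression equals $2(\chi(p)-\chi(s))(\chi(q)-\chi(r))$. ∎

When $K$ is circular and the four species are distinct, the conclusion implies that the chords $pq$ and $rs$ of the circle do not cross.

**Definition 2.4** *Fix $a\in X$ and let $Y=X\setminus\{a\}$. For a distance matrix $M$ and $x,y\in Y$, put*

$$M^a[x,y]=\tfrac12\big(M[a,x]+M[a,y]-M[x,y]\big).$$

Up to an affine change, this is the centroid transformation used in [1]. Name each split by the side that avoids $a$. Then a split metric $K$ satisfies

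$$K^a[x,y]=\sum_{A\ni x,y}w_A,\qquad K^a[x,x]=K[a,x].\tag{1}$$

Cutting the circle at $a$ identifies circular orders of $X$ with linear orders $<$ of $Y$. Arcs that avoid $a$ become intervals $[x,y]=\{z:x\le z\le y\}$. We call $K$ *$<$-circular* if its support consists of such intervals.

## 3 Upper Bound

Let $\mathcal C(D)$ be a circular metric nearest to $D$ under $L_\infty$, and let $\varepsilon=\|D-\mathcal C(D)\|_\infty$. The root $a$ is arbitrary.

For a given order $<$, the best $<$-circular metric is found by a linear program. It has a nonnegative weight for each of the $O(n^2)$ intervals, a variable bounding the error, and two constraints for each pair of species. Call its optimum $\varepsilon_<$. Our task is to find an order with $\varepsilon_<=O(\varepsilon)$.

By (1), a $<$-circular metric $K$ has $K^a[x,y]\le K^a[u,v]$ whenever $x\le u<v\le y$. We measure the failure of $D$ to share this property by the *defect*

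$$\operatorname{def}(<)=\max\{D^a[x,y]-D^a[u,v]\;:\;x\le u<v\le y\}.$$

A small defect does not by itself make $D$ nearly circular, as Section 4 shows. What it permits is moving a circular metric from another order into the order $<$.

**Lemma 3.1 (Transfer)** *Let $K$ be any circular metric and let $<$ be any linear order of $Y$. There is a $<$-circular metric $K'$ such that $K'[a,x]=K[a,x]$ for all $x\in Y$ and, for all $x<y$,*

$$(K')^a[x,y]=\min\{K^a[u,v]\;:\;x\le u<v\le y\}.$$

**Proof:** Let $<^*$ be an order for which $K$ is $<^*$-circular. Each set $A$ in the support is a disjoint union of maximal $<$-intervals, which we call its *runs*. Replace $A$ by its runs, give each run the weight $w_A$, and add the weights of equal runs. This defines a $<$-circular metric $K'$.

A species of $A$ lies in exactly one run of $A$, so $K'[a,x]=K[a,x]$. Two species $x<y$ lie in a common run of $A$ exactly when the $<$-interval $[x,y]$ is contained in $A$. Hence

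$$(K')^a[x,y]=\sum_{A\supseteq[x,y]}w_A.$$

By (1), this is at most $K^a[u,v]$ for all $u,v\in[x,y]$. Now let $u$ and $v$ be the first and last elements of the set $[x,y]$ in the order $<^*$. They are distinct. Since each $A$ is a $<^*$-interval, it contains $[x,y]$ if and only if it contains $u$ and $v$. So equality holds for this pair. ∎

**Corollary 3.2** *For every order $<$, we have $\varepsilon_<\le5\varepsilon+2\operatorname{def}(<)$.*

**Proof:** Apply Lemma 3.1 to $K=\mathcal C(D)$. We have $(K')^a\le K^a$, and the distances to $a$ are unchanged. Therefore $K'\ge K\ge D-\varepsilon$ entrywise, and the distances to $a$ have error at most $\varepsilon$.

For $x<y$, let $u,v$ attain the minimum in the lemma. Since $|K^a[u,v]-D^a[u,v]|\le\frac32\varepsilon$,

$$\begin{aligned}
K'[x,y]&=K[a,x]+K[a,y]-2K^a[u,v]\\
&\le D[a,x]+D[a,y]-2D^a[u,v]+5\varepsilon\\
&\le D[a,x]+D[a,y]-2D^a[x,y]+2\operatorname{def}(<)+5\varepsilon\\
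&=D[x,y]+2\operatorname{def}(<)+5\varepsilon.
\end{aligned}$$

∎

The algorithm never computes $K$ or $K'$. They only show that the linear program has a good solution.

### 3.1 The $L_\infty$ Approximation

It remains to find an order of small defect. The algorithm of [9], applied to a constant minus $D^a$, would already give a constant ratio. We use a short direct method that gives a smaller constant.

We first drop transitivity and look for a tournament. The constraints that arise are those behind the "avoiding paths" of [15], and they propagate as in Gallai's treatment of transitive orientations [13]. We then sort the tournament by pivoting, as in [2].

A tournament on $Y$ is *$\tau$-consistent* if

$$x\to y\to z\quad\text{implies}\quad D^a[x,z]\le\min\{D^a[x,y],D^a[y,z]\}+\tau.$$

**Lemma 3.3** *In $O(n^3\log n)$ time, we can find a $\tau$-consistent tournament with $0\le\tau\le2\varepsilon$.*

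**Proof:** Let $K=\mathcal C(D)$, with order $<^*$. If $x<^*y<^*z$, then $K^a[x,z]\le K^a[x,y]$. The difference

$$D^a[x,z]-D^a[x,y]=\tfrac12\big(D[a,z]-D[x,z]-D[a,y]+D[x,y]\big)$$

changes by at most $2\varepsilon$ when $D$ is replaced by $K$, so it is at most $2\varepsilon$. The same holds for $D^a[x,z]-D^a[y,z]$. Thus $<^*$ is itself a $2\varepsilon$-consistent tournament.

To test a value $\tau$, use a Boolean variable $t_{xy}$ meaning $x\to y$, with $t_{xy}\ne t_{yx}$. For distinct $x,y,z$, call $D^a[x,z]-\min\{D^a[x,y],D^a[y,z]\}$ the *excess* of $(x,y,z)$. Consistency says that, whenever the excess is greater than $\tau$, neither $x\to y\to z$ nor $z\to y\to x$ holds. This is the equation $t_{xy}=t_{zy}$.

We obtain $O(n^3)$ parity equations in two variables each, which a graph search solves in $O(n^3)$ time. The least feasible $\tau\ge0$ is zero or an excess, so binary search over the sorted excesses finds it. ∎

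To *sort* a set in a tournament, choose any member $m$ as pivot. Recursively sort the members with an arc to $m$ and place them before $m$. Recursively sort the remaining members and place them after $m$. This takes $O(n^2)$ time.

**Lemma 3.4** *Sorting a $\tau$-consistent tournament, with $\tau\ge0$ and any choice of pivots, gives an order with $\operatorname{def}(<)\le5\tau$.*

**Proof:** A *move* replaces a pair $\{p,q\}$ by $\{p,r\}$, where $p\to q\to r$ or $r\to q\to p$. By consistency, a move increases the value of $D^a$ by at most $\tau$. Given $x\le u<v\le y$, we will pass from $\{u,v\}$ to $\{x,y\}$ in at most five moves.

For $s\le t$, let $\operatorname{first}(s,t)$ be the earliest pivot in $[s,t]$. When this pivot is chosen, all of $[s,t]$ is still in the set being sorted. So it has an arc from every smaller element of $[s,t]$ and an arc to every larger one. Let $m=\operatorname{first}(x,y)$.

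CLAIM 3.4A *If $x\le p<m$, at most two moves lead from $\{p,m\}$ to $\{x,m\}$. The symmetric statement holds to the right of $m$.*

PROOF: Let $l=\operatorname{first}(x,p)$. If $l\ne p$, then $l\to p\to m$ gives a move to $\{l,m\}$. If $l\ne x$, then $x\to l\to m$ gives a move to $\{x,m\}$. □

Suppose that $v\le m$. If $v<m$, name $u,v$ as $p,q$ so that $p\to q$. Then $p\to q\to m$ gives a move to $\{p,m\}$. If $v=m$, we start at such a pair. The claim now takes us to $\{x,m\}$. If $m\ne y$, then $x\to m\to y$ gives a last move to $\{x,y\}$. The total is at most four. The case $m\le u$ is symmetric.

Suppose now that $u<m<v$. Put $l=\operatorname{first}(x,u)$ and $r=\operatorname{first}(v,y)$, and consider the sequence

$$(u,v),\quad(u,r),\quad(u,y),\quad(l,y),\quad(x,y).$$

Each of the arcs $v\to r$, $r\to y$, $l\to u$ and $x\to l$ is present unless its ends coincide. So if a term $(p,q)$ has $p\to q$, the next term is equal to it or one move away. If this holds for the first four terms, four moves suffice.

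Otherwise, let $(p,q)$ be the first term with $q\to p$. Since $p\to m$, one move leads to $\{m,q\}$. From there, follow the remaining part of the sequence $\{m,v\},\{m,r\},\{m,y\},\{x,y\}$, in which consecutive terms are equal or one move apart. According as $(p,q)$ is the first, second, third or fourth term, the total is at most

$$0+1+3,\qquad1+1+2,\qquad2+1+1,\qquad3+1+1.$$

∎

Lemmas 3.3 and 3.4 give an order of defect at most $10\varepsilon$. With Corollary 3.2, we obtain:

**Theorem 3.5** *For every $n\times n$ distance matrix $D$, a circular metric $K$ with*

$$\|K-D\|_\infty\le25\,\|\mathcal C(D)-D\|_\infty$$

*can be found in $O(n^3\log n)$ time plus the time to solve one linear program with $O(n^2)$ variables and constraints.*

## 4 Tightness of analysis

We do not claim that 25 is the true ratio of the algorithm. However, Corollary 3.2 is tight up to a constant factor for every order, and the constant in Lemma 3.4 is exact.

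**Lemma 4.1** *For every $D$ and every order $<$,*

$$\max\{\varepsilon,\tfrac13\operatorname{def}(<)\}\le\varepsilon_<\le5\varepsilon+2\operatorname{def}(<).$$

*Moreover, $\operatorname{def}(<)=0$ does not imply $\varepsilon=0$.*

**Proof:** Clearly $\varepsilon\le\varepsilon_<$. Let $K$ be an optimal $<$-circular metric. Then $K^a[x,y]\le K^a[u,v]$ for $x\le u<v\le y$, and $K^a$ is within $\frac32\varepsilon_<$ of $D^a$. Hence $\operatorname{def}(<)\le3\varepsilon_<$.

For the last statement, take species $a,1,2,3,4$, with $D[1,4]=4$ and all other distances equal to 2. Then $D^a[1,4]=0$ and the other off-diagonal entries of $D^a$ are 1. So the natural order has defect zero.

Suppose that $D$ is circular, and take distinct $p,q\in\{a,2,3\}$. By Lemma 2.3, the chord $1p$ does not cross $4q$, and $1q$ does not cross $4p$. Hence $pq$ crosses the chord joining 1 and 4. But three points cannot be pairwise on opposite sides of a chord. ∎

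This marks a difference from [1], where the corresponding condition on the rooted matrix, being an ultrametric, characterizes the four-point condition exactly.

**Lemma 4.2** *There are a matrix $D$, a 1-consistent tournament and a choice of pivots for which sorting gives defect 5.*

**Proof:** Let $Y=\{1,\dots,7\}$. Direct every arc from the smaller number to the larger, except for $3\to1$, $6\to1$, $7\to2$ and $7\to5$. The pivot 4, followed by 2 and 6, yields the natural order. Breadth-first search gives the least number of moves from $\{3,5\}$ to each pair:

| Moves | Pairs |
|---|---|
| 0 | 35 |
| 1 | 25, 36 |
| 2 | 13, 15, 26, 37, 57 |
| 3 | 12, 16, 23, 27, 34, 45, 56, 67 |
| 4 | 14, 24, 46, 47 |
| 5 | 17 |

Let $D^a[i,j]$ be this number, by setting $D[a,i]=10$ and $D[i,j]=20-2D^a[i,j]$. A move increases $D^a$ by at most 1, so the tournament is 1-consistent. Finally, $D^a[1,7]-D^a[3,5]=5$. ∎

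## 5 Lower bound

We reduce from monotone Not-All-Equal 3SAT, which is $\mathcal{NP}$-complete [18]. An instance is a list of triples of variables. It is satisfiable if the variables can be 2-colored so that no triple is monochromatic.

**Theorem 5.1** *From such an instance we can compute, in polynomial time, a distance matrix $D$ with the following properties.*

1. *If the instance is satisfiable, then $\|D-\mathcal C(D)\|_\infty\le7$.*
2. *If it is not, then $\|D-\mathcal C(D)\|_\infty\ge9$.*

**Proof:** We first form a digraph $H$. It has a vertex for each variable. For each triple it has three *occurrence* vertices, which form a directed triangle. Each occurrence is joined to its variable by two opposite arcs. Below, a condition in brackets has value 1 if true and 0 if false.

CLAIM 5.1A *If the instance is unsatisfiable, every 2-coloring of $H$ has a monochromatic directed cycle. If it is satisfiable, there are a 2-coloring $c$ and a map $h:V(H)\to\{-2,0,2\}$ such that every arc $(x,y)$ satisfies*

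$$4\le h(y)-h(x)+6[c(x)\ne c(y)]\le8.\tag{2}$$

PROOF: In a coloring with no monochromatic cycle, each occurrence has the color opposite to its variable, and no triangle is monochromatic. So the colors of the variables satisfy the instance.

Conversely, start from a satisfying coloring and give each occurrence the color opposite to its variable. Each triangle then has exactly one monochromatic arc. Put $h=-2$ at the tail of that arc and $h=2$ at its head, and put $h=0$ at all other vertices. The expression in (2) equals 4 on every triangle arc. It equals 4, 6 or 8 on every other arc. □

The species are the vertices of $H$, together with a *low* species $s_e$ and a *high* species $t_e$ for each arc $e$. Let $\lambda$ be $-100$ on low species, $0$ on $V(H)$, and $100$ on high species. For distinct $u,v$, set

$$D[u,v]=|\lambda(u)-\lambda(v)|+40+\Delta[u,v].$$

Here $\Delta$ is symmetric. For each arc $e=(x,y)$, we put

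$$\Delta[s_e,x]=\Delta[t_e,y]=-7,\qquad\Delta[s_e,y]=\Delta[t_e,x]=11,$$

and we put $\Delta=3$ on all other pairs.

*The satisfiable case.* Take $c$ and $h$ from the claim. On $V(H)$, let $g=h$ and $f=0$. For each arc $e=(x,y)$, let

$$\begin{aligned}
g(s_e)&=-100,&f(s_e)&=-h(x),&c(s_e)&=c(x),\\
g(t_e)&=100,&f(t_e)&=h(y),&c(t_e)&=c(y).
\end{aligned}$$

For distinct $u,v$, define

$$K[u,v]=|g(u)-g(v)|+6[c(u)\ne c(v)]+(20+f(u))+(20+f(v)).$$

List the species of one color by increasing $g$, followed by those of the other color by decreasing $g$. In this circular order the sets $\{g>\theta\}$, the color classes and the singletons are all arcs. Hence $K$ is circular.

Write $K[u,v]=|\lambda(u)-\lambda(v)|+40+E[u,v]$. If both species are in $V(H)$, then $E[u,v]\in[0,10]$. Otherwise $E[u,v]$ is $6[c(u)\ne c(v)]$ plus two terms from $[-2,2]$, so it lies in $[-4,10]$. In either case it is within 7 of 3.

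On the pairs with $\Delta=-7$ we have $E=0$. On the pairs with $\Delta=11$, the value of $E$ is the expression in (2). Thus $\|K-D\|_\infty\le7$.

*The unsatisfiable case.* Suppose that a circular metric $K$ has $\|K-D\|_\infty<9$. By Lemma 2.3, chords $pq$ and $rs$ on four distinct species do not cross in its order whenever

$$D[p,r]+D[q,s]-D[p,q]-D[r,s]\ge36.\tag{3}$$

If $p,q$ are low and $r,s$ are not, the left side is at least $200-36$. So the low species form an arc, and by symmetry the high species do too. The vertices of $H$ lie on the two stretches of the circle between these arcs. Color them according to their stretch.

For an arc $e=(x,y)$,

$$D[s_e,y]+D[x,t_e]-D[s_e,x]-D[y,t_e]=36,$$

so the chords $s_ex$ and $yt_e$ do not cross. If $x$ and $y$ are on the same stretch, this forces $x$ to be nearer than $y$ to the low arc. There is therefore no monochromatic directed cycle, contradicting Claim 5.1A. ∎

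**Corollary 5.2** *Given $D$, it is $\mathcal{NP}$-hard to find a circular metric whose $L_\infty$ error is within any factor less than $\frac97$ of the optimum.*

## 6 Generalization to Other Split Systems

Weakly compatible metrics can be recognized in polynomial time, so one might hope for an analogue of Theorem 3.5. We now rule this out. The idea is to construct data that force the presence of a split without revealing its two sides, where finding valid sides solves 3SAT.

The first lemma is a special case of the theory in [3]. We include its short proof.

**Lemma 6.1** *Let $P,Q$ be disjoint nonempty sets of species. Suppose that, for all $p,p'\in P$ and $q,q'\in Q$, a weakly compatible family has a split separating $\{p,p'\}$ from $\{q,q'\}$. Then it has a split separating $P$ from $Q$.*

**Proof:** We use induction on $|P|+|Q|$. There is nothing to prove if both sets have at most two elements. By symmetry, assume that $P$ contains distinct $p_1,p_2,p_3$, and pick $q\in Q$.

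By induction, for each $i$ some split separates $P\setminus\{p_i\}$ from $Q$. If none of these separates $P$ from $Q$, the $i$th one places $p_i$ with $q$. The three splits then induce all three pairings of $\{p_1,p_2,p_3,q\}$, a contradiction. ∎

The hidden split will correspond to a stable cutset of a graph, that is, an independent set whose removal disconnects it. Finding such sets is known to be hard [4]. We need a version with many cutsets in series and no triangles.

Let $\varphi$ be a 3SAT formula with $m$ clauses, none of which contains a complementary pair of literals. Let $\Lambda$ be a positive integer and let $z$ be a new variable. Replace each clause $(\ell_1,\ell_2,\ell_3)$ by the *word* $(z,\ell_1,z,\ell_2,z,\ell_3,z)$, and add the special word $(\bar z)$. Some assignment gives every word a true term if and only if $\varphi$ is satisfiable. We build a graph $G$ from three kinds of pieces.

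**A: Walls.** For $i=0,\dots,\Lambda$, the wall $W_i$ consists of two 5-cycles $C_i^+$ and $C_i^-$, with corresponding vertices joined by five *rungs*. It has 15 edges.

**B: Paths.** For $i=1,\dots,\Lambda$, each ordinary word, and each $s\in C_{i-1}^+$ and $t\in C_i^+$, add a path from $s$ to $t$. Its internal vertices are new and are labelled in order by the terms of the word. Do the same for the special word, using $C_{i-1}^-$ and $C_i^-$. These internal vertices and path edges belong to *layer $i$*.

**C: Conflicts.** Join every two vertices of layer $i$ that have complementary labels. These edges also belong to layer $i$.

The graph has $O(\Lambda m^2)$ edges.

**Lemma 6.2** *The graph $G$ is triangle-free, and it has the following properties.*

1. *If $\varphi$ is satisfiable, then each layer $i$ contains an independent set $Z_i$ whose removal disconnects $W_{i-1}$ from $W_i$.*
2. *If $\varphi$ is unsatisfiable, then for every independent set $Z$, the graph $G-Z$ has a path from $W_0$ to $W_\Lambda$.*

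**Proof:** Walls are triangle-free, different walls are nonadjacent, and a labelled vertex has at most one neighbor in each wall. Vertices with equal labels are nonadjacent, and all labelled neighbors of a wall vertex have the same label. So no triangle meets a wall.

A triangle of labelled vertices would have two conflict edges or two path edges. The far ends of two adjacent conflict edges have equal labels. The far ends of two adjacent path edges are both labelled $z$, or are labelled by literals of one clause. In each case they are nonadjacent.

For (1), take a satisfying assignment with $z$ false, and let $Z_i$ consist of the vertices of layer $i$ whose labels are true. This set is independent. It contains an end of every conflict edge of the layer and meets every path of the layer.

For (2), note that $Z$ contains at most two vertices of each 5-cycle. So each wall has a rung disjoint from $Z$; fix one in each wall. The labels of $Z$ in layer $i$ include no complementary pair, so some assignment makes all of them true. Under this assignment some word has no true term, and $Z$ avoids the interiors of all paths for that word in layer $i$. One of these paths joins the chosen rungs of $W_{i-1}$ and $W_i$. ∎

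**Theorem 6.3** *Given $\varphi$ and $\Lambda$, we can compute, in time polynomial in $m$ and $\Lambda$, an integer $r=O(\Lambda m^2)$ and a distance matrix $D$ on $n\le31r$ species such that the following hold for every $k=1,2,\dots,\infty$ (with $2/\infty=0$).*

1. *If $\varphi$ is satisfiable, some 2-compatible metric $K$ has $\|K-D\|_k\le(31r)^{2/k}$.*
2. *If $\varphi$ is unsatisfiable, every weakly compatible metric $K$ has $\|K-D\|_k\ge\frac\Lambda2r^{2/k}$.*

**Proof:** We first define $D$ on the *edges* of $G$. Let $r$ be their number, and let $E(v)$ be the *star* of edges at a vertex $v$. Put $g(e)=i$ for the edges of $W_i$, and $g(e)=i-\frac12$ for the edges of layer $i$. Define

$$N=\sum_v\delta_{E(v)},\qquad D[e,e']=2\Lambda r^2\,N[e,e']+|g(e)-g(e')|.$$

Two stars cross only if their vertices are adjacent. Since $G$ is triangle-free, the stars form a 2-compatible family.

Let $P$ and $Q$ be the edge sets of $W_0$ and $W_\Lambda$. To complete the instance, replace each of these 30 edges by $r$ copies at mutual distance zero. Then $n\le31r$.

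*The satisfiable case.* Take the sets $Z_i$ of Lemma 6.2. Let $U_i$ be the union of the components of $G-Z_i$ that meet $W_0,\dots,W_{i-1}$. Let $A_i$ be the set of edges with an end in $U_i$.

Then $A_i$ contains every edge with $g\le i-1$ and no edge with $g\ge i$. Hence $A_1\subset\dots\subset A_\Lambda$, and $\kappa(e)=|\{i:e\notin A_i\}|$ is within $\frac12$ of $g(e)$. The metric

$$K=2\Lambda r^2N+\sum_i\delta_{A_i}$$

has $K[e,e']=2\Lambda r^2N[e,e']+|\kappa(e)-\kappa(e')|$. So every entry of $K-D$ is at most 1 in absolute value.

If $v\notin Z_i$, then $E(v)$ is contained in $A_i$ or disjoint from it. Thus $A_i$ crosses only stars of the independent set $Z_i$, and no two of those stars cross. The $A_i$ do not cross one another. It follows that $K$ is 2-compatible. Keeping the copies of each edge together preserves both this property and the entrywise bound, which proves (1).

*The unsatisfiable case.* Suppose that a weakly compatible metric $K$ has $\|K-D\|_k<\frac\Lambda2r^{2/k}$. Then every entry has error less than $\frac\Lambda2r^2$.

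Choose independently a uniformly random copy of each edge of $P\cup Q$. For finite $k$, the expected sum of the $k$th powers of the errors among these copies is at most $\|K-D\|_k^k/r^2<(\Lambda/2)^k$. So for some choice all these errors are less than $\Lambda/2$. For $k=\infty$, any choice has this property. Discard the other copies, and regard $K$ as a weakly compatible metric on the edges of $G$.

CLAIM 6.3A *The support of $K$ contains every star, and it contains a split separating $P$ from $Q$.*

PROOF: For a matrix $M$, write

$$\Gamma_M=M[e,d]+M[e',d']-M[e,e']-M[d,d'].$$

First take $e,e'\in E(v)$ and $d,d'\notin E(v)$. The stars are weakly compatible. So, after exchanging $d$ and $d'$ if necessary, no star separates $\{e,d\}$ from $\{e',d'\}$. (This is automatic if $e=e'$ or $d=d'$.) Lemma 2.3 gives $\Gamma_N\ge2$, and hence

$$\Gamma_D\ge4\Lambda r^2-2\Lambda\ge2\Lambda r^2.$$

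The four errors total less than $2\Lambda r^2$, so $\Gamma_K>0$. By Lemma 2.3, some split of $K$ separates $\{e,e'\}$ from $\{d,d'\}$. By Lemma 6.1, the split $E(v)$ is in the support.

Next take $e,e'\in P$ and $d,d'\in Q$. No star meets both $P$ and $Q$, so $\Gamma_N\ge0$ and $\Gamma_D\ge2\Lambda$. The four errors total less than $2\Lambda$, so again $\Gamma_K>0$. The same two lemmas give a split separating $P$ from $Q$. □

Let $A$ be this last split, and let $Z$ be the set of vertices whose stars meet both of its sides.

CLAIM 6.3B *The set $Z$ is independent.*

PROOF: Suppose that $e=uv$ is an edge with $u,v\in Z$. Choose $e_u\in E(u)$ and $e_v\in E(v)$ on the side of $A$ that does not contain $e$. The side that contains $e$ includes all 15 edges of $P$ or of $Q$, and at most six of these touch $u$ or $v$. So that side has an edge $e_0$ touching neither.

On the four distinct edges $e,e_u,e_v,e_0$, the splits $E(u)$, $E(v)$ and $A$ pair $e$ with $e_u$, $e_v$ and $e_0$, respectively. This contradicts weak compatibility. □

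By Lemma 6.2, the graph $G-Z$ has a path from $W_0$ to $W_\Lambda$. The star of each vertex on this path lies within one side of $A$. Consecutive stars share an edge, so they all lie within the same side. But the first star meets $P$ and the last meets $Q$. This contradiction proves (2). ∎

The ratio between the two bounds of Theorem 6.3 is at least $\Lambda/(2\cdot31^2)$, while $n=O(\Lambda m^2)$. Taking $\Lambda$ to be a sufficiently large fixed power of $m$ gives:

**Theorem 6.4** *Fix $\eta>0$ and $k\in\{1,2,\dots,\infty\}$. Let $\mathcal F$ be any class of weakly compatible metrics that includes all 2-compatible metrics. It is $\mathcal{NP}$-hard to approximate $\min_{K\in\mathcal F}\|K-D\|_k$ within a factor $n^{1-\eta}$. In particular, this holds for the weakly compatible metrics and for the 2-compatible metrics.*

For circular metrics, two questions remain open: the best $L_\infty$ ratio, which lies between $\frac97$ and 25 unless $\mathcal P=\mathcal{NP}$, and whether a constant ratio is possible under $L_1$ or $L_2$.

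## References

[1] R. Agarwala, V. Bafna, M. Farach, B. Narayanan, M. Paterson, and M. Thorup. On the approximability of numerical taxonomy (fitting distances by tree metrics). DIMACS Technical Report 95-46, 1995. Journal version, by Agarwala, Bafna, Farach, Paterson, and Thorup: *SIAM J. Comput.*, 28(3):1073–1085, 1999.

[2] N. Ailon, M. Charikar, and A. Newman. Aggregating inconsistent information: ranking and clustering. *J. ACM*, 55(5), Article 23, 2008.

[3] H.-J. Bandelt and A. W. M. Dress. A canonical decomposition theory for metrics on a finite set. *Adv. Math.*, 92:47–105, 1992.

[4] A. Brandstädt, F. F. Dragan, V. B. Le, and T. Szymczak. On stable cutsets in graphs. *Discrete Appl. Math.*, 105:39–50, 2000.

[5] D. Bryant and V. Moulton. Neighbor-Net: an agglomerative method for the construction of phylogenetic networks. *Mol. Biol. Evol.*, 21:255–265, 2004.

[6] D. Bryant, V. Moulton, and A. Spillner. Consistency of the Neighbor-Net algorithm. *Algorithms Mol. Biol.*, 2:8, 2007.

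[7] P. Buneman. The recovery of trees from measures of dissimilarity. In *Mathematics in the Archaeological and Historical Sciences*, pages 387–395. Edinburgh University Press, 1971.

[8] V. Chepoi and B. Fichet. A note on circular decomposable metrics. *Geom. Dedicata*, 69:237–240, 1998.

[9] V. Chepoi and M. Seston. An approximation algorithm for $l_\infty$-fitting Robinson structures to distances. In *Proc. STACS*, 2009. arXiv:0902.1261.

[10] G. Christopher, M. Farach, and M. Trick. The structure of circular decomposable metrics. In *Proc. ESA*, 1996.

[11] V. Cohen-Addad, D. Das, E. Kipouridis, N. Parotsidis, and M. Thorup. Fitting distances by tree metrics minimizing the total error within a constant factor. In *Proc. FOCS*, 2021. arXiv:2110.02807.

[12] A. W. M. Dress and D. H. Huson. Constructing splits graphs. *IEEE/ACM Trans. Comput. Biol. Bioinform.*, 1:109–115, 2004.

[13] T. Gallai. Transitiv orientierbare Graphen. *Acta Math. Acad. Sci. Hungar.*, 18:25–66, 1967.

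[14] D. G. Kendall. Incidence matrices, interval graphs and seriation in archaeology. *Pacific J. Math.*, 28:565–570, 1969.

[15] M. Laurent, M. Seminaroti, and S. Tanigawa. A structural characterization for certifying Robinsonian matrices. *Electron. J. Combin.*, 24(2), 2017. arXiv:1701.00806.

[16] D. Levy and L. Pachter. The neighbor-net algorithm. *Adv. Appl. Math.*, 47:240–258, 2011.

[17] S. Roch and K.-C. Wang. Circular networks from distorted metrics. In *Proc. RECOMB*, 2018. arXiv:1707.05722.

[18] T. J. Schaefer. The complexity of satisfiability problems. In *Proc. STOC*, pages 216–226, 1978.
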